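# A Polynomial-Time Approximation Scheme for Overflow among Large Wards with Metric Costs or Frequent Decisions

Claude

*Autonomous unpublished manuscript*

## Abstract

**Problem Definition:** A hospital with $J$ wards decides, $m$ times a day, which waiting patients to place outside their primary ward. The standard model is a periodic, average-cost Markov decision process (MDP) whose size is exponential in $J$. Reinforcement learning handles twenty wards, but gives no bound on the distance from optimality. We ask when a near-optimal policy can be computed in time polynomial in $J$.

**Methodology/Results:** We consider sufficiently large wards of comparable size. Each is stable on its own, with spare capacity and within-day census swings on the square-root scale. Holding cost and mean length of stay are common to all wards, and an overflow costs at least as much as a wait from midnight to the mean discharge time. We give a policy within a factor $1+\varepsilon$ of optimal, for every $J$, in two cases. In the first, overflow costs satisfy the triangle inequality. In the second, each class has boundedly many overflow wards, discharges are spread over the day, and $m$ is large. At each epoch the policy solves one linear program whose size is linear in the size of the network, with a factor exponential in $m/\varepsilon^2$ up to logarithms. The proof shows that the MDP is asymptotically equivalent to a convex problem. In the second case with $m=4$, approximating the optimal cost within a fixed factor is NP-hard, however large the wards are.

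**Managerial Implications:** Under these conditions, a hospital can plan as if it could move admitted patients between wards, and then carry out the plan using ordinary overflow assignments alone. On sparse networks, cascades of overflows are what make this possible.

## 1. Introduction

When a ward is full, a new patient can wait for it or take an idle bed elsewhere. The second option, called overflow, shortens the wait but has a clinical cost. It also occupies a bed for several days, which may force the receiving ward to overflow its own patients. Decisions are therefore linked across wards and across days.

Dai and Shi (2019) formulate this problem as an MDP and solve five-ward instances approximately. Sun, Dai, and Shi (2024) reach twenty wards by combining proximal policy optimization (PPO) with *atomic actions*, which assign one patient at a time. Their policies improve substantially on heuristics. For large systems, however, the optimal cost is unknown, and so is the existence of any efficient method that comes close to it.

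One obstacle is the dimension of the state. Another is the overflow rule itself: a ward can send patients away only when it is full. Its costs can therefore be concave in its load. The first outside patients use up beds that others will need, while later ones only cause the ward's own arrivals to be passed onward.

This paper identifies conditions under which the nonconvexity has asymptotically no cost, and shows that the dimension is then no obstacle to polynomial-time approximation.

### 1.1. Paper Overview and Contribution

All results hold under Assumption 1 in Section 3.3, which formalizes the regime described in the abstract.

1. **Approximation Scheme.** For large wards, we give a $(1+\varepsilon)$-optimal policy for the original MDP. For fixed $\varepsilon$ and $m$, its time per decision is polynomial in the numbers of wards and beds. It requires either the triangle inequality, or a sparse network with frequent decisions and discharges throughout the day (Theorem 1). To our knowledge, this is the first such guarantee for the overflow MDP.

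2. **Hidden Convexity.** We plan in a convex model that allows transfers regardless of which wards are full. Planned transfers are recorded as *debts* and repaid by atomic overflow actions. Under the triangle inequality, no debt is ever blocked. On sparse networks, debts are blocked only by wards that are exactly full, and a local-time estimate shows that this is rare when decisions are frequent.

3. **Sampling Independent of Hospital Size.** The number of scenarios needed to solve the convex model depends on neither the number of wards nor their size.

4. **Hardness.** On sparse networks with four decisions per day, approximating the optimal cost within some fixed factor is NP-hard (Theorem 2). The frequency condition therefore cannot be removed unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

These are results on computational complexity. The constants are far too large for the policy to compete with PPO in practice.

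## 2. Literature Review

### 2.1. Overflow and Many-Server Routing

We use the model of Dai and Shi (2019) and Sun, Dai, and Shi (2024), whose discharge mechanism comes from Shi et al. (2016). Dai, Wu, and Zhang (2025) prove that atomic policies can attain the optimal average reward in a class of processing networks. That result concerns representation and does not bound the work needed to find such a policy. Chen et al. (2026) split the optimality gap of a score-based PPO method into approximation and learning errors. Braverman, Gurvich, and Huang (2020) bound the gap of a Taylor approximation to discounted MDPs, which is then solved on a grid in the full dimension.

For many-server routing in the Halfin–Whitt regime, Atar (2005) obtains asymptotically optimal policies from a high-dimensional Hamilton–Jacobi–Bellman equation. Ata and Kaşıkaralar (2026) solve such equations with neural networks and evaluate the resulting policies by simulation. Our guarantee is uniform in the dimension and includes the running time.

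### 2.2. Approximation Algorithms for Stochastic Control

Queueing network control is intractable in general (Papadimitriou and Tsitsiklis 1999). Yan and Varma (2026) prove hardness for matching with impatient agents, using vertex cover as we do. Qu et al. (2020) obtain scalable average-reward methods under a weak-interaction condition, which we do not assume.

Our planner is a sampled scenario tree, as in Kearns, Mansour, and Ng (2002) and Shapiro (2006). Its analysis is the usual covering argument, combined with the observation that independence across wards cancels the dimension. Cetin, Chen, and Goldberg (2025) and Zhang and Jaillet (2025) give efficient methods for multistage packing and convex problems with exogenous noise. The overflow MDP is not of that form, and our main work is the reduction to a convex problem.

Postponing a move until it is needed is the lazy-algorithm idea from the $k$-server problem (Manasse, McGeoch, and Sleator 1990). Here it must also cope with discharges that are fixed at midnight and with costs that are not metric.

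## 3. Model Formulation

For a vector $x$, we write $x^+$ and $x^-$ for its positive and negative parts, $|x|$ for its $\ell_1$ norm, and $\|x\|$ for its $\ell_2$ norm. The symbol $\circ$ denotes the coordinatewise product.

### 3.1. Parallel-Server System

Ward $j\in\{1,\dots,J\}$ has $N_j$ beds and is the primary ward of class $j$. Primary admissions occur automatically whenever possible. Class $i$ may overflow to ward $j\ne i$ if $(i,j)$ belongs to a set of routes $E$.

Decision epochs are $t=1,2,\dots$, with $m$ per day. The time of day is $h(t)\in\{1,\dots,m\}$, and multiples of $m$ are midnights. Let $t^\circ$ be the last midnight strictly before $t$. Interval $t$ lies between epochs $t-1$ and $t$.

**Arrival process.** The number $A_j(t)$ of class-$j$ arrivals in interval $t$ is Poisson with mean $\lambda_{j,h(t)}$, independently of everything else.

**Departure process.** Just after the midnight decision, each patient in a bed of ward $j$ independently receives a label. The label is $h$ with probability $\mu\phi_{j,h}$ and $\infty$ with probability $1-\mu$, where $\sum_h\phi_{j,h}=1$. A patient with label $h$ leaves in the $h$th interval of the coming day. The controller observes arrivals, departures, and the number still to leave each ward that day. Put
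$$\Phi_{j,h}=\sum_{l\le h}\phi_{j,l},\qquad d_j=\frac1m\sum_{h=1}^m(1-\Phi_{j,h}).$$
The number $d_j$ is at most the mean time of discharge, measured in days after midnight.

We take the midnight census after the decision, as Sun, Dai, and Shi (2024) do in their two-pool analysis. Their general transition formula takes it before the decision.

### 3.2. MDP Model

**State.** Let $y_j(t)$ be the number of patients in or waiting for ward $j$, minus $N_j$, just before the decision at $t$. Let $z_j(t)$ be the same quantity just after it. Thus $z_j^+$ is the queue and $z_j^-$ is the number of idle beds. The state also includes the to-depart counts and $h(t)$.

**Action.** For $f\in\mathbb R^E$, let $(\partial f)_j=\sum_i f_{ij}-\sum_k f_{jk}$. An action is a vector $g\in\mathbb Z_+^E$ with
$$\sum_k g_{jk}\le y_j^+,\qquad \sum_i g_{ij}\le y_j^-\qquad\text{for all }j.\tag{1}$$
It results in $z=y+\partial g$. An action moves each coordinate toward zero and never past it.

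**Cost.** We scale the holding cost to one per patient-day. An overflow on route $(i,j)$ costs $B_{ij}$, so the cost of an epoch is $|z^+|/m+B\cdot g$.

**Policy and objective.** Policies may be randomized and history dependent. Starting from $z(0)=0$, let $\gamma(\pi)$ be the limit superior of the expected average cost per day under $\pi$. Let $\gamma^*=\inf_\pi\gamma(\pi)$.

### 3.3. Operating Regime and Main Results

Let $a_{j,h}=\lambda_{j,h}-\mu\phi_{j,h}N_j$ be the net drift of a ward that was full at midnight. Fix $K\ge1$. Let $N\ge1$ be the scale of a ward and put $\sigma=\sqrt N$.

**Assumption 1.** For all wards, times of day, and routes:

* (a) $N\le N_j\le KN$ and $1/K\le\mu\le1$;
* (b) $|a_{j,h}|\le K\sigma/m$ and $\sum_h a_{j,h}\le-\sigma/K$;
* (c) $B_{ij}\ge\max\{1/K,\ d_i\}$.

Part (b) is square-root staffing, with time-of-day effects of at most the same order as random fluctuations. Arrival and discharge profiles may differ across wards. We treat two kinds of network.

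* **Case I (triangle inequality).** If $(i,j),(j,k)\in E$ and $i\ne k$, then $(i,k)\in E$ and $B_{ik}\le B_{ij}+B_{jk}$.
* **Case II (sparse network).** Each class has at most $K$ overflow wards, and $1/K\le m\phi_{j,h}\le K$ for all $j,h$.

Throughout, $\kappa$ denotes a positive constant that depends only on $K$ and may change from line to line. Constants in $O(\cdot)$ also depend only on $K$.

**Theorem 1.** *For $\varepsilon\in(0,1)$ there are thresholds $m_0=\exp(O(\varepsilon^{-5}))$ and $N_0=O(\varepsilon^{-12}+m^2\varepsilon^{-6})$ with the following property. Suppose that Assumption 1 holds with $N\ge N_0$. Suppose also that the network is in Case I, or is in Case II with $m\ge m_0$. Then, for every $J$:*

1. *The policy $\hat\pi$ of Algorithm 1 satisfies $\gamma(\hat\pi)\le(1+\varepsilon)\gamma^*$.*
2. *At each epoch, $\hat\pi$ solves one linear program with at most $(2m/\varepsilon)^{O(m/\varepsilon^2)}(J+|E|)$ variables and constraints. For fixed $K,\varepsilon,m$, its expected time per epoch is polynomial in $J$, $N$, and the bit length of the data, counting a Poisson or binomial draw as one step.*
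3. *The optimal cost per day $V(0)/H$ of the convex model in Section 4.2 is within $\varepsilon\gamma^*$ of $\gamma^*$. One linear program of the size above estimates $\gamma^*$ to this accuracy with probability at least $2/3$.*

**Theorem 2.** *There are constants $K$, $N_1$, and $\varepsilon_0>0$ such that, for every perfect square $N\ge N_1$, it is NP-hard to approximate $\gamma^*$ within a factor $1+\varepsilon_0$ on Case II instances that satisfy Assumption 1 with $m=4$.*

For comparison, the five-ward baseline of Sun, Dai, and Shi (2024) has a common holding cost, three overflow wards per class, and about $0.9\sqrt{63}$ spare beds per ward. Its cheapest overflow equals 15 hours of waiting, so $B_{ij}\ge d_i$ whenever the mean discharge time is 3 pm or earlier. Its values of $m$ and $N$ are far below our thresholds. Their larger instances have unequal holding costs and overloaded wards, which we do not cover.

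## 4. Convex Planning and Atomic Repayment

### 4.1. Making the Noise Exogenous

Departures depend on past decisions through the midnight census. To separate out this dependence, we give labels to idle beds as well. The controller simulates these labels, revealing to itself only the same counts that it observes for occupied beds.

Among all $N_j$ beds, let $D_j(t)$ count those with label $h(t)$, and let $R_j(t)$ count those with a larger finite label. Let $G_j(t)$ count the beds with label $h(t)$ that were idle at $t^\circ$. With $\xi=A-D$,
$$y(t)=z(t-1)+\xi(t)+G(t).$$

Write $\omega(t)=(A(t),D(t),R(t))$. Given the past, the triples $\omega_j(t)$ are independent across wards, and their law depends only on $h=h(t)$ and $R(t-1)$. For $h=1$, the counts come from $N_j$ fresh labels. For $h>1$,
$$D_j(t)\sim\mathrm{Bin}\Big(R_j(t-1),\ \frac{\phi_{j,h}}{1-\Phi_{j,h-1}}\Big),\qquad R_j(t)=R_j(t-1)-D_j(t),\tag{2}$$
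with $0/0=0$. The law of $\omega$ thus does not depend on the policy.

**Lemma 1.** *Under Assumption 1:*

1. *Every policy satisfies $\mathbb E\,z_j(t)^2\le\mathbb E\,y_j(t)^2\le\kappa N$ for all $j,t$.*
2. *We have $\gamma^*\le\kappa J\sigma$. If $N\ge\kappa$, then also $\gamma^*\ge J\sigma/\kappa$.*
3. *In Case II, let $\Omega_j$ be the largest absolute sum of $\xi_j$ over consecutive intervals among the last $w$ of a day. Then $\mathbb E\,\Omega_j\le\kappa\sigma\sqrt{w/m}$.*

The proof is in the Appendix. Now define
$$\psi_t(x)_j=x_j+\mu\Phi_{j,h(t)}\,x_j^-.$$
Each coordinate of $\psi_t$ is nondecreasing, convex, and 1-Lipschitz. Summing the dynamics from the last midnight gives
$$z(t)=\psi_t(z(t^\circ))+\sum_{t^\circ<s\le t}\big(\xi(s)+\partial g(s)\big)+\rho(t),\qquad \mathbb E|\rho(t)|\le\kappa J\sqrt\sigma.\tag{3}$$
Indeed, $\rho_j(t)$ is a centered binomial variable with $z_j(t^\circ)^-$ trials, so the bound follows from Lemma 1(1).

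### 4.2. The Convex Transfer Model

Fix a block of $H$ days and put $T=Hm$. The transfer model drops $\rho$, integrality, and the constraints (1):
$$x(t)=\psi_t(x(t^\circ))+\sum_{t^\circ<s\le t}\big(\xi(s)+\partial f(s)\big).\tag{4}$$
A *plan* chooses $f(t)\in\mathbb R_+^E$ nonanticipatively, subject to two technical restrictions:

* $|f(t)|\le MJ\sigma$, where $M$ is a parameter;
* $f(t)=0$ in the *quiet window* $h(t)>m-w$, where $w=0$ in Case I and $w=\lceil m^{3/4}\rceil<m$ in Case II.

The cost of a plan is $\sum_{t=1}^T\big(|x(t)^+|/m+B\cdot f(t)\big)$. Let $V(x)$ be the least expected cost from $x(0)=x\in\mathbb R^J$. By dynamic programming, extra information that leaves the conditional law of $\omega$ unchanged does not lower $V$.

**Lemma 2.** *The function $V$ is convex. For all $x,x'$,*
$$V(x)\le\kappa\big(HJ\sigma+\|x\|^2/\sigma\big),\qquad V(x)\le V(x')+\kappa\sqrt H\Big(J\sigma+\frac{\|x\|^2+\|x'\|^2}{\sigma}\Big).$$

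*Proof.* Since $\psi_t$ is nondecreasing and convex, each $x_j(t)$ is convex in $(x(0),f)$ for fixed noise. So is the cost. The plans form a convex set that does not depend on $x(0)$, so $V$ is convex.

Take $f=0$ and let $\zeta,\zeta'$ be successive midnight values in one ward. With $s=-\sum_ha_{j,h}\in[\sigma/K,K\sigma]$,
$$\mathbb E[\zeta'^2\mid\zeta]\le(\zeta+\mu\zeta^--s)^2+\kappa N\le\zeta^2-\sigma|\zeta|/K+\kappa N.$$
For $\zeta=-u<0$, the last step uses $((1-\mu)u+s)^2\le(1-\mu)u^2+s^2/\mu$ and $\mu u^2\ge\sigma u-N/(4\mu)$. Within the following day, the expected queue is at most $\zeta^++\kappa\sigma$. Summing over days and wards gives the first bound.

For the second bound, write $x=(1-H^{-1/2})x'+H^{-1/2}x''$. Then $\|x''\|^2\le2H(\|x\|^2+\|x'\|^2)$. Apply convexity, $V\ge0$, and the first bound at $x''$. $\square$

**The planner.** At epoch $t$, grow a fresh scenario tree from $\omega(t)$ to time $T$. Each nonterminal node has $n$ children, drawn independently from the conditional law of $\omega$. Solve the transfer model on this tree and take the root decision as $f(t)$.

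The tree problem is a linear program. At each node, replace $x^+$ by a variable $q\ge\max(x,0)$. At midnight nodes, replace $x^-$ by a variable $u\ge\max(-x,0)$. Slack in these inequalities can only raise later states and costs, so the optimum is unchanged.

### 4.3. Debts and Their Repayment

A *debt* is a vector $F\in\mathbb Z_+^E$ of transfers that have been planned but not made. If the whole debt were paid, the state would be $z+\partial F$.

Consider collections of directed paths in which at most $z_i^+$ paths start at each $i$, at most $z_k^-$ end at each $k$, and at most $F_e$ use each route $e$. The *blocked debt* $b(z,F)$ is the largest size of such a collection. By the max-flow min-cut theorem,
$$b(z,F)=\min_{S\subseteq\{1,\dots,J\}}\Big\{\sum_{i\notin S}z_i^++\sum_{i\in S,\,k\notin S}F_{ik}+\sum_{k\in S}z_k^-\Big\}.\tag{5}$$

Leaving a debt unpaid can cause extra waiting, and it can leave beds unused at midnight. The next lemma bounds both effects by the blocked debt.

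**Lemma 3.** *Let $z\in\mathbb Z^J$, $v=z+\partial F$, and $b=b(z,F)$.*

1. *We have $|z^+|\le|v^+|+b$.*
2. *One can compute an integer vector $0\le F'\le F$ and a vector $e\ge0$ with $|e|\le b$ such that $z^--\partial F'\le v^-+e$.*

*Proof.* For a minimizing set $S$ in (5),
$$|v^+|\ge\sum_{j\in S}v_j\ge\sum_{j\in S}z_j-\sum_{i\in S,\,k\notin S}F_{ik}=|z^+|-b.$$

For the second part, decompose $F$ into cycles and unit paths, with $n_i=(\partial F)_i^-$ paths starting at $i$ and $(\partial F)_k^+$ ending at $k$. At each starting ward $i$, mark $\min(n_i,z_i^+)$ of its paths. Let $F'$ be the sum of the unmarked paths.

At a starting ward,
$$z_i^--(\partial F')_i=z_i^-+(n_i-z_i^+)^+=v_i^-.$$
Equality also holds where $\partial F=0$. Put $e=0$ at all these wards.

At an ending ward $k$ with $p$ unmarked and $q$ marked paths,
$$z_k^--p-v_k^-=\min(z_k^-,p+q)-p\le\min(z_k^-,q)=:e_k.$$
Choose $e_k$ marked paths ending at each such $k$. Together they form an admissible collection, so $|e|\le b$. $\square$

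We also need to round. For real $f\ge0$, the polytope
$$\{f':\ \lfloor f\rfloor\le f'\le\lceil f\rceil,\ \ \lfloor\partial f\rfloor\le\partial f'\le\lceil\partial f\rceil\}$$
contains $f$ and has integer vertices, by total unimodularity. Minimizing $B\cdot f'$ over it gives a *lower rounding*, with $B\cdot f'\le B\cdot f$. Maximizing gives an *upper rounding*, with $B\cdot f'\ge B\cdot f$. Both are minimum-cost flow problems, and both satisfy $|\partial f'-\partial f|\le J$.

**Algorithm 1 (plan and repay).** At the start of each block of $H$ days, reset the clock and set $x(0)=z(0)$ and $F=0$. At each epoch $t=1,\dots,T$:

1. **Plan.** Obtain $f(t)$ from the planner and update $x(t)$ by (4).
2. **Borrow.** Add a lower rounding of $f(t)$ to $F$.
3. **Repay.** While there is a route $(i,j)$ with $F_{ij}>0$, a queue at $i$, and an idle bed at $j$, overflow one patient from $i$ to $j$ and reduce $F_{ij}$ by one. In Case I, treat any simple path of indebted routes from $i$ to $j$ in the same way: overflow directly from $i$ to $j$, and reduce $F$ by one along the path.
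4. **Forgive.** If $t$ is a midnight, compute $F'$ by Lemma 3 and subtract from $F$ an upper rounding $F^\circ$ of $\mu F'$.

Step 3 consists of atomic actions, taken in any order, and their sum satisfies (1). Step 4 keeps $F\ge0$ because $\lceil\mu F'\rceil\le F'$. It reflects that a fraction $\mu$ of the admitted patients awaiting transfer will go home instead.

We write $F(t)$ for the debt after Step 3, and $b(t)=b(z(t),F(t))$. In Case I, the stopping rule gives $b(t)=0$ for all $t$.

## 5. Performance Analysis

Assumption 1 is in force throughout this section, together with Case I or Case II.

### 5.1. The Transfer Model Is an Approximate Lower Bound

**Proposition 1.**
$$V(0)/H\le\gamma^*+\kappa J\sigma\Big(H^{-1/2}+H\sigma^{-1/2}+H\sqrt{w/m}+Hm^3/M\Big).$$

*Proof.* Take a policy with $\gamma(\pi)\le\gamma^*+J\sigma/H$. Some block of $H$ days has expected cost at most $H\gamma^*+2J\sigma$. Index this block by $0,\dots,T$, and denote its states, actions, and noise by $z,g,\omega'$. By Assumption 1(c) and Lemma 1(2), $\mathbb E\sum_t|g(t)|\le\kappa HJ\sigma$.

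We build a plan from $x(0)=z(0)$. Let $\omega=\omega'$ outside the quiet windows. Inside each window, draw $\omega$ afresh from its conditional law. At time of day $m-w$, reveal the run of $\pi$ up to the coming midnight. This preserves the conditional law of $\omega$, because the window is drawn afresh and the noise restarts each day.

Before time of day $m-w$, let $f(t)=g(t)$. At time of day $m-w$, make all the transfers that $\pi$ makes from then through midnight. If $w=0$, this plan is simply $f=g$.

Compare (3) and (4), using that $\psi_t$ is 1-Lipschitz. By Lemma 1(3), each day adds at most $\kappa J(\sqrt\sigma+\sigma\sqrt{w/m})$ to $\mathbb E|x-z|$. At $w$ epochs of each day there is a further difference from transfers made early. It is at most twice that day's volume of transfers, and it vanishes at midnight. Total transfer costs agree. The expected cost of the plan thus exceeds that of the block by at most
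$$\kappa H^2J\big(\sqrt\sigma+\sigma\sqrt{w/m}\big)+\kappa HJ\sigma\,w/m.$$

It remains to enforce the cap. Since $|g(t)|\le|y(t)|$, Lemma 1(1) gives $\mathbb E|f(t)|^2\le\kappa m^2J^2N$. Hence
$$\mathbb E(|f(t)|-MJ\sigma)^+\le\kappa m^2J\sigma/M.$$
Scale $f(t)$ down whenever it exceeds the cap. Each unit removed changes every later state by at most 2 in $\ell_1$, and so adds at most $2H$ to the cost. Over $T$ epochs this adds at most $\kappa H^2m^3J\sigma/M$ in expectation.

We have now bounded $\mathbb E V(z(0))$. Lemmas 1 and 2 give $V(0)\le\mathbb EV(z(0))+\kappa\sqrt HJ\sigma$. Divide by $H$. $\square$

### 5.2. The Cost of Repayment

**Proposition 2.** *In each block, the expected cost of Algorithm 1 exceeds that of its plan by at most*
$$\frac1m\sum_{t=1}^T\mathbb E\,b(t)+H\sum_{k=1}^H\mathbb E\,b(km)+\kappa H^2J(\sqrt\sigma+m).$$

*Proof.* Let $v(t)=z(t)+\partial F(t)$. Repayments leave $z+\partial F$ unchanged. Fix $t$, and write $\Phi=(\Phi_{j,h(t)})_j$. Let $F'$, $F^\circ$, and $e$ belong to the midnight $t^\circ$; all three are zero if $t^\circ=0$. By (3),
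$$v(t)=v(t^\circ)+\mu\Phi\circ z(t^\circ)^--\mu\,\partial F'+\sum_{t^\circ<s\le t}\big(\xi(s)+\partial f(s)\big)+\rho'(t).$$
Here $\rho'$ is $\rho$ plus at most $m+1$ rounding errors, so $\mathbb E|\rho'(t)|\le\kappa J(\sqrt\sigma+m)$.

Split $\partial F'=\Phi\circ\partial F'+(1-\Phi)\circ\partial F'$. Lemma 3(2) gives
$$\mu\Phi\circ z(t^\circ)^--\mu\,\partial F'\le\mu\Phi\circ v(t^\circ)^-+e+r(t),\qquad r(t):=\mu(1-\Phi)\circ(\partial F')^-.$$
Now subtract (4). Since $\psi_t$ is nondecreasing and 1-Lipschitz in each coordinate,
$$|(v(t)-x(t))^+|\le|(v(t^\circ)-x(t^\circ))^+|+b(t^\circ)+|\rho'(t)|+|r(t)|.$$

At midnight $\Phi=1$, so $r=0$ and this term does not accumulate across days. Iterating from $v(0)=x(0)$ and applying Lemma 3(1),
$$\mathbb E|z(t)^+|\le\mathbb E|x(t)^+|+\mathbb E\,b(t)+\sum_{k=1}^H\mathbb E\,b(km)+\kappa HJ(\sqrt\sigma+m)+\mathbb E|r(t)|.\tag{6}$$

The forgiven debt pays for the last term. Summing over one day and using $B_{ij}\ge d_i$,
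$$\frac1m\sum_t|r(t)|=\mu\sum_id_i(\partial F')_i^-\le\mu B\cdot F'\le B\cdot F^\circ.$$
Each overflow reduces $B\cdot F$ by at least its own cost; in Case I this is the triangle inequality. Since the debt stays nonnegative,
$$\sum_tB\cdot g(t)+\sum_{\text{midnights}}B\cdot F^\circ\le\sum_tB\cdot f(t).\tag{7}$$
Sum (6) over $t$ with weight $1/m$ and add the expectation of (7). $\square$

### 5.3. Cascades Clear the Debt on Sparse Networks

Suppose that debts run from $i$ to $j$ and from $j$ to $k$, with a queue at $i$ and idle beds at $k$. If $j$ has an idle bed, the first debt can be paid. If $j$ has a queue, the second can be paid. Progress stops only while $z_j=0$.

Random fluctuations keep pushing $z_j$ away from zero, and only paid overflows can hold it there for long. The first step below makes this precise. It is a discrete form of Tanaka's formula for local time.

**Proposition 3.** *Consider Case II with $N\ge\kappa m$, and a block whose plan has expected cost $O(HJ\sigma)$. For every integer $L\ge1$, the average of $\mathbb E\,b(t)$ over all epochs of the block and its average over the $H$ midnights are both at most*
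$$\beta:=\kappa J\sigma\Big(H/L+(K+1)^{L/2}m^{-1/8}\Big).$$

*Proof.* By Assumption 1(c) and the accounting behind (7), both $\mathbb E\sum_t|g(t)|$ and each $\mathbb E|F(t)|$ are at most $\kappa HJ\sigma$. Let $P(t)$ be the number of wards with $z_j(t)=0$.

**Step 1: few wards are exactly full.** Let $\iota=\xi_j(t)+G_j(t)$, and let $\mathbb E_{t-1}$ denote expectation given the past. Assumption 1 and Case II give $\lambda_{j,h}\ge N/(2K^2m)\ge1$.

A Poisson variable $A$ with mean $\lambda\ge1$ satisfies $\inf_c\mathbb E|A-c|\ge\sqrt\lambda/\kappa$. Since $A_j(t)$ is independent of the other terms in $\iota$, we obtain $\mathbb E_{t-1}|\iota|\ge\sigma/(\kappa\sqrt m)$.

For a real number $z$, the difference $(z+\iota)^--z^-$ is at least $-\iota$ if $z<0$, and at least $0$ if $z>0$. If $z=0$, it equals $(|\iota|-\iota)/2$. Therefore
$$\mathbb E_{t-1}\big[y_j(t)^-\big]-z_j(t-1)^-\ge\frac{\sigma}{\kappa\sqrt m}\mathbf 1\{z_j(t-1)=0\}-|\mathbb E_{t-1}\iota|.\tag{8}$$

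Over one day, the expectations of $|\mathbb E_{t-1}\iota|$ sum to at most $\kappa\sigma$. The drifts $a_{j,h}$ contribute at most $K\sigma$, and $G_j$ contributes at most $\mathbb E\,z_j(t^\circ)^-\le\kappa\sigma$. By (2) and $\operatorname{Var}R_j(t-1)\le N_j(1-\Phi_{j,h-1})$, the fluctuation of $\mathbb E_{t-1}D_j(t)$ contributes at most
$$\sqrt{N_j}\sum_h\frac{\phi_{j,h}}{\sqrt{1-\Phi_{j,h-1}}}\le2\sqrt{N_j}.$$

Now take expectations in (8) and sum over $j$ and $t$. Since $|y(t)^-|=|z(t)^-|+|g(t)|$, the left side sums to at most $\mathbb E|z(T)^-|+\mathbb E\sum_t|g(t)|\le\kappa HJ\sigma$. Using also $P(T)\le J$, we obtain
$$\sum_{t=1}^T\mathbb E\,P(t)\le\kappa HJ\sqrt m.\tag{9}$$

**Step 2: blocked debt is small on average.** Take a collection of $b(t)$ paths as in the definition of blocked debt. At most $|F(t)|/L$ of them have more than $L$ routes.

After repayment, no indebted route leads from a ward with $z>0$ to a ward with $z<0$. Each remaining path therefore visits a ward with $z=0$ and ends within $L$ routes of it. There are at most $(K+1)^LP(t)$ such endpoints, and endpoint $k$ absorbs at most $z_k^-$ paths. By Cauchy–Schwarz and Lemma 1(1),
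$$\mathbb E\,b(t)\le\kappa HJ\sigma/L+\kappa\sigma\sqrt{J(K+1)^L\,\mathbb EP(t)}.$$

By (9), the average of $\mathbb EP(t)$ over all epochs is at most $\kappa Jm^{-1/2}$. Its average over the $Hw$ quiet epochs is at most $\kappa Jm^{-1/4}$. Jensen's inequality bounds the average of $\mathbb E\,b(t)$ over either set by $\beta$.

**Step 3: blocked debt is small at midnight.** Let $s$ be a quiet epoch and $t\ge s$ the midnight that ends its day. No debt is added between them, so $F(t)\le F(s)$.

Let $\bar G_j$ be the sum of $G_j$ over the window. Case II gives $\mathbb E\bar G_j\le\kappa\sigma w/m$. Actions move each coordinate toward zero. Looking back to the last epoch at which $z_j$ was zero or had the opposite sign, or to $s$ if there is none, gives
$$z_j(t)^\pm\le z_j(s)^\pm+\Omega_j+\bar G_j.$$
By (5), $b(t)\le b(s)+\sum_j(\Omega_j+\bar G_j)$. The sum has expectation at most $\kappa J\sigma m^{-1/8}$ by Lemma 1(3). Average over all quiet epochs $s$ and apply Step 2. $\square$

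### 5.4. The Number of Scenarios

The states to be covered have metric entropy proportional to $J$. Because wards have independent noise, the exponent in the concentration bound is also proportional to $J$, and the two factors cancel.

**Proposition 4.** *Let $\eta\in(0,1)$ and $n=\lceil\eta^{-2}\log(2+8TM/\eta)\rceil$. From any $x(0)$, the planner's expected cost is at most $V(x(0))+\kappa\eta T^2HJ\sigma$. The value of one tree grown from time $0$ differs from $V(x(0))$ by at most $\kappa\eta THJ\sigma$ in expected absolute value.*

*Proof.* The state after epoch $t$ consists of $x(t)$, the negative part $u$ of the most recent midnight state, and $R(t)$. Let $W_t(x,u,R)$ be the optimal remaining cost. Let $Q_{t+1}(x,u,\omega)$ be that cost once $\omega(t+1)=\omega$ is known, so that $W_t=\mathbb E\,Q_{t+1}$.

**Lipschitz bound.** The function $Q_{t+1}$ is $\kappa H$-Lipschitz in $\ell_1$ in all its arguments. For a change in $x,u,A$, or $D$, keep the same transfers and use that $\psi_t$ is 1-Lipschitz. For a unit change in $R_j$, either system can simulate the noise of the other, by adding an independent label or by hiding a uniformly chosen one. The two noise paths then differ by one departure, which changes the cost by at most $H$.

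**One node.** Fix a node at time $t$ and the path leading to it. For fixed $(x,u)$, let $Y$ be the sum over its $n$ children of $Q_{t+1}-W_t$. This is a centered function of $nJ$ independent triples.

Each coordinate of a triple $X$ is Poisson or binomial with mean at most $KN$. For an independent copy $X'$, it follows that $\mathbb E\,e^{|X-X'|/\sigma}\le\kappa$. Let $\Lambda=\kappa H$ be the Lipschitz constant. Reveal the triples one at a time. By Jensen's inequality and symmetry, each martingale difference $\Delta$ of $Y$ satisfies
$$\mathbb E\big[e^{\pm\eta\Delta/(\Lambda\sigma)}\mid\text{past}\big]\le\mathbb E\cosh\big(\eta|X-X'|/\sigma\big)\le1+\eta^2\,\mathbb E\,e^{|X-X'|/\sigma}\le e^{\kappa\eta^2}.$$

Every reachable $(x,u)$ lies within $\ell_1$ distance $4TMJ\sigma$ of the pair reached from the root without transfers. The reachable set thus has an $\eta J\sigma$-net with $\mathcal N\le(1+8TM/\eta)^{2J}$ points, chosen independently of the children. Hence
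$$\mathbb E\max_{\text{net}}\frac{|Y|}n\le\frac{\Lambda\sigma}{\eta n}\big(\log(2\mathcal N)+\kappa\eta^2nJ\big)\le\kappa\eta HJ\sigma.$$
By the Lipschitz bound, the same estimate holds for the supremum over the reachable set.

**The whole tree.** Define the error at a node as the largest absolute difference, over reachable states, between the tree's remaining cost and $W_t$. It is at most $\sup|Y|/n$ plus the average error of the children. The expected error at the root is therefore at most $\kappa\eta THJ\sigma$, which proves the second claim.

The root decision is suboptimal in the Bellman equation by at most twice the root error. Summing over the $T$ epochs proves the first claim. $\square$

### 5.5. Proof of Theorem 1

Let $\delta\in(0,1)$. Choose
$$H=\lceil\delta^{-2}\rceil,\qquad\eta=\delta/T^2,\qquad L=\lceil H^2/\delta\rceil,$$
and take $M\in[Hm^3/\delta,\ 2Hm^3/\delta]$ with $MJ\sigma$ an integer.

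Choose $m_0\ge16$ so that $H(K+1)^{L/2}m_0^{-1/8}\le\delta$. Choose $N_0\ge\kappa m$ so that $H(\sigma^{-1/2}+m/\sigma)\le\delta$ for $N\ge N_0$. These choices allow $m_0=\exp(O(\delta^{-5}))$ and $N_0=O(\delta^{-12}+m^2\delta^{-6})$.

Consider any block. By Lemma 1(1), Lemma 2, and Proposition 4, its plan has expected cost at most
$$V(0)+\kappa\delta HJ\sigma=O(HJ\sigma).$$
In Case I the blocked debt is zero. In Case II, Proposition 3 applies and gives $H\beta\le\kappa\delta J\sigma$. In both cases, Proposition 2 bounds the expected cost of the block by $V(0)+\kappa\delta HJ\sigma$. Combining this with Proposition 1,
$$\gamma^*\le\gamma(\hat\pi)\le V(0)/H+\kappa\delta J\sigma,\qquad V(0)/H\le\gamma^*+\kappa\delta J\sigma.$$

Lemma 1(2) gives $J\sigma\le\kappa\gamma^*$. Take $\delta=\varepsilon/\kappa_0$ for a sufficiently large constant $\kappa_0$. This proves part 1 and the first claim of part 3. The second claim of part 3 follows from Proposition 4 and Markov's inequality.

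Finally, $n$ is polynomial in $m/\varepsilon$ and $T=O(m/\varepsilon^2)$. The tree has at most $2n^T$ nodes, each with $O(J+|E|)$ variables and constraints. The debt never exceeds $T(MJ\sigma+|E|)$ units, so rounding, repayment, and forgiveness take polynomial time. This proves part 2. $\square$

## 6. Hardness with Few Decision Epochs

We reduce from minimum vertex cover on cubic graphs, which is NP-hard to approximate within some constant factor greater than one (Alimonti and Kann 2000). In this section, $c$ denotes absolute constants.

*Proof of Theorem 2.* Take a cubic graph with $n$ vertices and vertex cover number $\nu$. Note that $\nu\ge n/2$. Let $1/\theta$ be a large fixed integer, let $\sigma\ge3/\theta^2$ be an integer, and put $U=\sigma/\theta$.

**The instance.** Set $m=4$, $\mu=1$, $N_j=N=\sigma^2$, and $\phi_j=(1-3\theta,\theta,\theta,\theta)$. Every route costs $2\theta$. Choose the arrival rates so that $\sum_{l\le h}a_{j,l}=U\ell_{j,h}$, with the following wards and profiles.

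| Ward | $(\ell_1,\ell_2,\ell_3,\ell_4)$ | Overflow wards |
|---|---|---|
| $e$, one per edge | $(1,-1,-1,-1)$ | the two endpoints of $e$ |
| $v$, one per vertex | $(-3,-1,-1,-2)$ | $v'$ |
| $v'$, one per vertex | $(-3,-3,-3,-3)$ | none |
| $v''$, one per vertex | $(-1,-1,1,-1)$ | $v$ |

All arrival rates are nonnegative, and $d_j=3\theta/2$. Assumption 1 and Case II hold with $K=12/\theta$.

**Each day is nearly deterministic.** Under any policy, the state at the $h$th epoch of a day is
$$z_j=U\ell_{j,h}+(\text{net overflow into $j$ so far that day})+\mathrm{err}_{j,h}.$$
The error is the queue at the previous midnight, plus the centered sum of $\xi_j$, minus the number of beds idle at midnight whose label exceeds $h$. Let $\tilde r_j$ be the largest absolute value, over $h$, of the last two terms combined.

Since $\mu=1$, inequality (10) in the Appendix bounds the $L^8$ norm of the number of idle beds at midnight by $cU$. Each has a label above 1 with probability $3\theta$. Hence $\tilde r_j$ has $L^8$ norm at most $c\sigma$.

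Midnight queues are also small. Each ward's level at $h=4$ is at most its level at $h=2$ and at $h=3$. If $z_j\le0$ at one of these two epochs, its next midnight queue is therefore at most $2\tilde r_j$. The same holds for $h=1$ at all wards other than the vertex wards.

We use this only for the policy constructed next, which sends nothing at $h=4$ and sends patients from a vertex ward at $h=2$. To cover vertex wards, let that policy admit at most $3U$ patients to $v$ at $h=1$, and change the last entry of their profile from $-2$ to $-3$. From here on, the vertex profile is $(-3,-1,-1,-3)$. All the assumptions and bounds above still hold, and now $\ell_{j,4}\le\ell_{j,h}$ for every $j$ and $h$.

Consequently, under every policy, successive midnight states satisfy
$$\zeta_k^+\le\max\{\zeta_{k-1}^++\Xi_k,\ 2\tilde r_j\},$$
where the daily sum $\Xi_k$ of $\xi_j$ has mean at most $-\sigma$. The argument following (11) gives $\mathbb E\,\zeta_k^+\le c\sigma$. Thus $r_j:=\max_h|\mathrm{err}_{j,h}|/U$ satisfies $\mathbb E\,r_j\le c\theta$. Below, quantities of patients are in units of $U$.

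**Upper bound.** Fix a minimum cover and consider the following nominal schedule.

* At $h=1$, each edge sends one unit to an endpoint in the cover. Let $p_v\le3$ be the amount that $v$ receives.
* At $h=2$, each $v$ with $p_v\ge1$ sends $p_v-1$ units to $v'$.
* At $h=3$, each $v$ with $p_v=0$ receives one unit from $v''$.

Without errors, this schedule is feasible. Its only queues are one unit at $h=3$ in each of at most $\nu$ wards. Its daily cost is at most $U\nu/4+c\theta Un$.

In the stochastic system, follow the schedule and cancel moves as needed for feasibility. At any epoch, the amount that must be cancelled is at most the $\ell_1$ distance from the nominal state. That distance therefore at most triples at each decision, and it stays below $c\sum_jr_j$ throughout the day. Hence $\gamma^*\le U\nu/4+c\theta Un$.

**Lower bound.** Fix any policy and any day. At $h=1$, let $g_e$ be the amount sent by $e$, and let $p_v$ be the amount that $v$ receives from edge wards. The queue left at $e$ is at least $(1-g_e)^+-r_e$.

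A ward that sends patients has $z\ge0$ immediately afterward. Distinguishing whether a ward has sent patients at $h=1$ or $h=2$, we find that before the decision at $h=3$,
$$y_v\ge\min(p_v-1,0)-2r_v,\qquad y_{v''}\ge1-2r_{v''}.$$
The queue left at $v''$ is therefore at least $\min(p_v,1)-2r_v-2r_{v''}$.

Let $S=\{v:p_v\ge1\}$, and let $E_0$ be the set of graph edges that $S$ does not cover. Then
$$\sum_e(1-g_e)^++\sum_v\min(p_v,1)\ge|S|+\sum_{e\in E_0}\big((1-g_e)^++g_e\big)\ge|S|+|E_0|\ge\nu.$$
The expected cost of the day is thus at least $U\nu/4-c\theta Un$.

Together the two bounds give $|4\gamma^*/U-\nu|\le c\theta\nu$. For small enough constants $\theta$ and $\varepsilon_0$, a $(1+\varepsilon_0)$-approximation of $\gamma^*$ approximates $\nu$ within the NP-hard factor. $\square$

## 7. Conclusion

For large wards satisfying Assumption 1, the number of wards is not by itself a barrier to near-optimal overflow control. The barrier is the rule that only a full ward can pass patients on. This rule is asymptotically harmless under the triangle inequality, and also on sparse networks with frequent decisions and discharges throughout the day. On sparse networks with four decisions per day, it makes approximation NP-hard.

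Several questions remain open. Our repayment argument uses a common holding cost and a common discharge probability, and our moment bounds use the stability of each ward. We do not know how far these conditions can be relaxed, or whether the dependence on $1/\varepsilon$ can be made polynomial. Finally, Propositions 2 and 3 do not depend on how the plan is produced. A plan learned in the convex transfer model could replace the scenario tree, and it would be useful to test this at realistic ward sizes.

## Appendix. Proof of Lemma 1

Fix a ward $j$, and write $\|\cdot\|_8$ for the $L^8$ norm. Let $\zeta_k=z_j(km)$ and $u_k=\zeta_k^-$. On day $k$, let $\Xi_k$ be the sum of $\xi_j$, and let $Z_k$ be the largest absolute sum of $\xi_j$ over consecutive intervals. Let $\Gamma_k$ be the sum of $G_j$ on that day. Given the past, $\Gamma_k\sim\mathrm{Bin}(u_{k-1},\mu)$.

The pairs $(\Xi_k,Z_k)$ are i.i.d., with $\mathbb E\,\Xi_k\le-\sigma/K$ and $\|Z_k\|_8\le\kappa\sigma$. For the last bound, the drift contributes at most $K\sigma$, and Doob's inequality controls the centered arrivals. The labels are controlled by the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality (Massart 1990). It states that the cumulative counts of $p$ i.i.d. variables deviate from their means by more than $s\sqrt p$ somewhere with probability at most $2e^{-2s^2}$.

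**Part 1.** Let $t$ be an epoch of day $k$. Look back, as far as the previous midnight, to the last epoch before $t$ with $z_j\ge0$. Actions since then have not decreased $z_j$. Hence $y_j(t)\ge-Z_k$ if such an epoch exists. Otherwise, $y_j(t)$ is at least $-u_{k-1}$ plus that day's sum of $\xi_j+G_j$ so far.

The symmetric argument applies to the last epoch with $z_j\le0$. If there is none, then $\Gamma_k=0$. Together these give $|z_j(t)|\le|y_j(t)|\le|\zeta_{k-1}|+Z_k$, as well as
$$u_k\le u_{k-1}-\Gamma_k+Z_k,\tag{10}$$
$$\zeta_k^+\le\max\{\zeta_{k-1}^++\Xi_k,\ Z_k+u_{k-1}\}.\tag{11}$$

By (10), $\|u_k\|_8\le(1-\mu)\|u_{k-1}\|_8+\kappa\|u_{k-1}\|_8^{1/2}+\kappa\sigma$. Since $u_0=0$, it follows that $\|u_k\|_8\le\kappa\sigma$ for all $k$.

Unrolling (11) gives $\zeta_k^+\le\max_{0\le r<k}(X_r-r\sigma/K)$, where
$$X_r=Z_{k-r}+u_{k-r-1}+\sum_{l=k-r+1}^k(\Xi_l-\mathbb E\,\Xi_l),\qquad\|X_r\|_8\le\kappa\sigma\sqrt{r+1}.$$
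Using $((x-a)^+)^2\le x^8/a^6$ for $a>0$,
$$\mathbb E(\zeta_k^+)^2\le\kappa N\Big(1+\sum_{r\ge1}\frac{(r+1)^4}{r^6}\Big)\le\kappa N.$$
This proves part 1.

**Part 2.** The upper bound follows by applying part 1 to the policy that never overflows.

For the lower bound, choose $s=O(1)$ such that $\{u_k\le s\sigma\}$ and $\{Z_{k+2}\le s\sigma\}$ each have probability at least $1/2$. For $N\ge\kappa$, daily arrivals are Poisson with mean at least $N/(2K)$ and are independent of the labels. The central limit theorem then gives $\mathbb P(\Xi_{k+1}\ge(2s+1)\sigma)\ge1/\kappa$.

These three events are independent. On their intersection, $z_j\ge\sigma-o$ throughout day $k+2$, where $o$ is the number of class-$j$ patients overflowed on days $k+1$ and $k+2$. Class $j$ then incurs a cost of at least $(\sigma-o)^++o/K\ge\sigma/K$ over those two days. Sum over wards and over disjoint pairs of days.

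**Part 3.** Over the window, the drift contributes at most $K\sigma w/m$. The number of arrivals and the number $p$ of labels in the window each have mean and variance at most $\kappa Nw/m$. Apply Doob's inequality to the arrivals. Given $p$, the DKW inequality bounds the expected maximal deviation of the label counts from their unconditional means by $\kappa\sqrt p+|p-\mathbb Ep|$. Taking expectations gives $\mathbb E\,\Omega_j\le\kappa\sigma\sqrt{w/m}$. $\square$
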